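# Sharp Neural Scaling Laws for Percolation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Brill (2024) modeled natural data as a collection of percolation clusters and predicted, by a heuristic calculation at the percolation threshold, how the loss falls with model size $N$ or with dataset size $\mathcal D$. We prove a joint law in both sizes that is optimal among all learning algorithms. It holds on $\mathbb Z^d$ for $d\ge 11$ and on the Bethe lattice, at the threshold and as it is approached from below, with model size counted in degrees of freedom or in bits. For random-walk targets on the Bethe lattice we also find the leading constants. At the threshold, the optimal loss is asymptotic to $AN^{-1/2}+B\mathcal D^{-1/2}\log\mathcal D$, where $A$ and $B$ are determined by the cluster sizes and by ordinary differential equations. At any fixed distance above the threshold, the ambient dimension sets the exponent.

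## 1 Introduction

The test loss of a large neural network often falls as a power of its size and of the amount of training data (Kaplan et al., 2020). A sum of two such powers is widely used to plan training runs (Hoffmann et al., 2022).

Two explanations are prominent. In one, the network resolves a function on a low-dimensional manifold ever more finely (Bahri et al., 2021; Sharma & Kaplan, 2022). In the other, it acquires discrete subtasks whose frequencies follow Zipf's law (Hutter, 2021; Michaud et al., 2023). For discrete subtasks, Pan et al. (2025) measure capacity information-theoretically, and Zou et al. (2026) obtain a joint law, up to constants, from assumptions about how the learner spends its resources.

Brill (2024) combined the two explanations. Critical percolation supplies clusters with Zipf-distributed sizes, and each cluster has fractal dimension $D=4$. Assuming that $n$ degrees of freedom or samples leave an error $n^{-c/D}$ on a cluster, that paper sums the errors to predict model and data scaling laws. The calculation treats one resource at a time, leaves the prefactors undetermined, and defers the subcritical case. Later work applies the model to interpretability (Brill, 2025; Brill & Ingebretsen Carlson, 2026). We know of no proof of a scaling law for it.

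In this work, we start from the percolation measure and assume nothing about the error on a cluster. Theorem 1 gives matching upper and lower bounds jointly in model size, dataset size and distance below the threshold. Theorem 2 gives exact constants for random-walk targets and shows that the model and data terms add. Theorem 3 treats the supercritical phase.

Several of our tools have precedents. The volume estimates adapt arguments of Kozma & Nachmias (2009), and the bump and coding constructions go back to Kolmogorov & Tikhomirov (1959). Croydon & Hambly (2008) proved a Weyl law with exponent $2/3$ for the continuum random tree; we need a discrete version and identify its constant. Laplace transforms of tree conductances were studied by Stinchcombe (1974) and Curien & Le Gall (2017). Urry & Sollich (2013) used related recursions to predict Gaussian process learning curves on random graphs.

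Secs. 2 and 3 define the model, Sec. 4 states the results, and Sec. 5 discusses them. The appendices contain the proofs.

## 2 Definitions and Assumptions

### 2.1 Data Space

The data space $\mathcal X$ is a finite graph with $M$ sites, and its components are the *clusters*. We write $\rho$ for graph distance and $B(x,r)$ for the closed ball of radius $r$. A predictor $\hat f$ of a target $f:\mathcal X\to\mathbb R$ has loss $\|f-\hat f\|^2/M$, where $\|g\|^2=\sum_xg(x)^2$.

The training set $T$ contains each site independently with probability $h=\min(1,\mathcal D/M)$. Labels are noiseless.

### 2.2 Target Functions

A critical cluster of size $s$ has diameter of order $\sqrt s$. Both of our target families vary by order one over that distance.

**Hölder targets.** For $0<\gamma\le1$, the class $\mathcal F_\gamma$ consists of all $f:\mathcal X\to[-1,1]$ such that
$$|f(x)-f(y)|\le\big(\rho(x,y)/\sqrt s\big)^\gamma$$
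whenever $x$ and $y$ lie in the same cluster of size $s$. Graph distance on a critical cluster scales as the square of Euclidean distance, so $\gamma$ plays the role of $c/D$. Brill's piecewise constant and piecewise linear cases correspond to $\gamma=1/2$ and $\gamma=1$. The proofs do not use this correspondence.

**Random-walk targets.** On a rooted tree of size $s$, the root has an $\mathcal N(0,1)$ label and each edge has an $\mathcal N(0,s^{-1/2})$ increment, all independent. These are the targets of Brill's experiments, with a deterministic scale factor in place of empirical standardization.

### 2.3 Learners

A learner knows $\mathcal X$ and $T$, and may be randomized. Before seeing the labels it chooses a hypothesis set $\mathcal H\subset\mathbb R^{\mathcal X}$. It then outputs a member of $\mathcal H$ by any rule.

The learner has **$N$ degrees of freedom (DOF)** if $\mathcal H$ is a linear space of dimension at most $N$. It has **$N$ bits** if $|\mathcal H|\le2^N$. The second notion covers every architecture whose trained weights fit in $N$ bits, including those that learn features.

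We write $\mathcal L(N,\mathcal D)$ for the least expected loss of such a learner, given $\mathcal X$. We take the worst case over $\mathcal F_\gamma$, or the average over random-walk targets.

## 3 Percolation Model

### 3.1 Setup

Let $G$ be $\mathbb Z^d$ with $d\ge11$, or the Bethe lattice of degree $z\ge3$. Consider bond percolation at $p=(1-\varepsilon)p_c$ with $0\le\varepsilon\le1/2$, and let $\mathcal C$ be the cluster of the origin $o$. The data space is a disjoint union of $K$ independent copies of $\mathcal C$, with sizes $s_1,\dots,s_K$.

Apart from size cutoffs, this is how Brill's datasets are grown, and it produces the Zipf law used in that paper. The choice matters. A test point drawn from all lattice sites would share a cluster with a training point with probability only $O(\sqrt h)$, by (P1) below, so the loss would stay of order one.

Define
$$K_*=\max(1,K\varepsilon),\qquad s_*=(K/K_*)^2,\qquad M_*=K_*s_*.$$
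Roughly, most sites lie in about $K_*$ clusters of size about $s_*$. We let $K\to\infty$ and allow $\varepsilon$, $N$ and $\mathcal D$ to depend on $K$ in any way such that
$$K_*\ll N\ll M_*,\qquad K_*\ll\mathcal D\ll M_*.\tag{1}$$
Here $a\ll b$ means $a/b\to0$. We write $X\asymp_PY$ if $X/Y$ and $Y/X$ are bounded in probability. The symbols $\lesssim$ and $\asymp$ hide constants independent of $K,\varepsilon,N,\mathcal D$.

### 3.2 Percolation Theory

We use three known facts, all classical on the Bethe lattice. On $\mathbb Z^d$ they follow from the triangle condition, which holds for $d\ge11$ (Fitzner & van der Hofstad, 2017).

- **(P1)** At $p_c$, $\mathbb P(|\mathcal C|\ge s)\lesssim s^{-1/2}$ (Barsky & Aizenman, 1991).
- **(P2)** For $\varepsilon>0$, $\chi:=\mathbb E|\mathcal C|\asymp1/\varepsilon$ and $\mathbb E|\mathcal C|^2\le\chi^3$ (Aizenman & Newman, 1984).
- **(P3)** At $p_c$ and for $r\ge1$, $\mathbb E|B(o,r)|\lesssim r$. For percolation with parameter $p_c(G)$ on any subgraph of $G$, the probability that some site is at open-path distance exactly $r$ from $o$ is $O(1/r)$, uniformly in the subgraph (Kozma & Nachmias, 2009, Theorem 1.2).

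(P1) and (P3) extend to $p\le p_c$, since $p$-percolation is $p_c$-percolation on a random subgraph. We also use *rerooting*: by the mass-transport principle, moving the root of $\mathcal C$ to a uniformly chosen site preserves its law as a rooted graph.

## 4 Neural Scaling Laws

### 4.1 Joint Model and Data Scaling

Define
$$\Phi_\gamma(n)=\begin{cases}n^{-\gamma}&\gamma<1\\ n^{-1}\log^2n&\gamma=1,\end{cases}\qquad
\Psi_\gamma(n)=\begin{cases}n^{-\gamma}&\gamma<1/2\\ n^{-1/2}\log n&\gamma=1/2\\ n^{-1/2}&\gamma>1/2.\end{cases}$$

**Theorem 1.** *Fix $0<\gamma\le1$ and assume (1). If $\gamma=1$, assume also that $N\le K$. For targets in $\mathcal F_\gamma$, with either $N$ DOF or $N$ bits,*
$$\mathcal L(N,\mathcal D)\asymp_P\Phi_\gamma(N/K_*)+\Psi_\gamma(\mathcal D/K_*).$$

The proof is in Appendix C. At the threshold $K_*=1$, and the two terms are the separate laws predicted by Brill (2024). Smoother targets can gain at most the factor $\log^2n$. When $N\ll K$, targets that are constant on each cluster already force a loss of order $K_*/N+(K_*/\mathcal D)^{1/2}$.

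### 4.2 Exact Constants

For $j\in\{0,1\}$, consider the boundary value problem on $\lambda>0$
$$\begin{aligned}2\lambda u''&=u^2-\lambda^j,&u(0+)&=0,&0&\le u\le\lambda^{j/2},\\ \lambda\psi''&=u\psi,&\psi(0+)&=1,&0&\le\psi\le1.\end{aligned}\tag{2}$$
Appendix D shows that it has a unique solution and that $\kappa_j=\int_0^\infty\psi\,d\lambda$ is finite. With $\sigma^2=(z-2)/(z-1)$, set
$$A_z=\frac{\sqrt2}{\sigma}\left(\frac{3\sqrt3\,\kappa_1}{4\pi}\right)^{3/2},\qquad B_z=\frac{z\,\kappa_0}{2\sqrt\pi\,(z-2)}.$$

**Theorem 2.** *Let $G$ be the Bethe lattice and assume (1). For random-walk targets and $N$ DOF,*
$$\mathcal L(N,\mathcal D)=(1+o_P(1))\left[\frac{A_z}{\sqrt N}\Big(\sum_k(s_k/M)^{2/3}\Big)^{3/2}+\frac{B_zK}{\sqrt M}\,\frac{\log(\mathcal D/K_*)}{\sqrt{\mathcal D}}\right].$$
*For $N$ bits, the same expression with $N$ replaced by $2N\ln2$ is a lower bound.*

The proof is in Appendix E. The formula has no fitted parameters, and both random prefactors are $\asymp_P\sqrt{K_*}$.

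Intuitively, the two terms add because they come from different clusters. The model error is concentrated on the largest ones. The data error is spread evenly over the octaves of size between $M/\mathcal D$ and $s_*$, so the largest clusters carry a vanishing share of it.

### 4.3 Subcritical and Supercritical Scaling

Theorems 1 and 2 describe the subcritical crossover. The critical rates persist while $\varepsilon\lesssim1/K$. Beyond that point, a given loss requires $K\varepsilon$ times as much capacity and data. The scaling range (1) then spans a factor $\varepsilon^{-2}$, so a long power law requires $p$ close to $p_c$.

Above the threshold, Brill suggested that the relevant dimension moves from $4$ at $p_c$ to $d$ when $p\gg p_c$. Asymptotically it is already $d$ at every fixed $p>p_c$.

**Theorem 3.** *Fix $d\ge2$, $p>p_c(\mathbb Z^d)$ and $0<\gamma\le1$. Let $\mathcal X$ be the part of the infinite cluster in $[-L,L]^d$, with $\rho$ measured in the infinite cluster. Take all targets $f:\mathcal X\to[-1,1]$ with $|f(x)-f(y)|\le(\rho(x,y)/L)^\gamma$. If $N,\mathcal D\to\infty$ and both are $o(L^d)$, then with $N$ DOF,*
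$$\mathcal L(N,\mathcal D)\asymp_PN^{-2\gamma/d}+\mathcal D^{-2\gamma/d}.$$

The proof is in Appendix F.

## 5 Discussion

### 5.1 Architectures and Compute

Brill (2024) associates $c$ with the approximator, taking $c=4$ for ReLU networks. Our lower bounds show how the target limits it. On random-walk targets, no architecture with $P$ parameters of bounded precision can improve on $P^{-1/2}$. Experiments that look for $c>2$ therefore need smoother targets.

The joint law also determines how to divide a fixed budget $N\mathcal D$. Balancing its terms gives $\mathcal D\asymp N$ for $\gamma<1/2$, and $\mathcal D/K_*\asymp(N/K_*)^{2\gamma}$ for $1/2<\gamma<1$. For $\gamma=1/2$ and for random-walk targets, it gives $\mathcal D\asymp N\log^2(N/K_*)$.

### 5.2 Future Directions

Our results concern optimal learners that know the cluster geometry. They do not show that gradient descent attains these rates. We also leave open exact constants on $\mathbb Z^d$, critical scaling in low dimensions, and the infinite cluster as $p\downarrow p_c$.

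## A Model Capacity

The following lemma combines the standard principal-component and rate-distortion bounds. A random variable with differential entropy $H$ has entropy power $e^{2H}/(2\pi e)$. This is at most its variance, with equality for Gaussians.

**Lemma 1.** *Let $f=\sum_i\xi_ie_i$, where the $e_i$ are orthonormal and the $\xi_i$ are independent and centered, with entropy powers $\nu_i$. If $\hat f$ takes values in a fixed linear space of dimension at most $N$, then for every $\theta>0$,*
$$\mathbb E\|f-\hat f\|^2\ge\sum_i\min(\nu_i,\theta)-N\theta.$$
*If instead $\hat f$ takes at most $2^N$ values, the bound holds with $2N\ln2$ in place of $N$.*

*Proof.* Let $\Pi$ project onto the linear space and put $\pi_i=\|\Pi e_i\|^2\le1$. Then $\sum\pi_i\le N$, and the error is at least $\sum\nu_i(1-\pi_i)$. This gives the first claim.

For the second, put $d_i=\mathbb E\langle f-\hat f,e_i\rangle^2$. Independence and the Gaussian maximum-entropy bound give the mutual information inequalities
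$$N\ln2\ge I(f;\hat f)\ge\sum_iI(\xi_i;\hat f)\ge\tfrac12\sum_i\ln_+(\nu_i/d_i).$$
Now sum the elementary inequality $d_i+\theta\ln_+(\nu_i/d_i)\ge\min(\nu_i,\theta)$. ∎

We apply the lemma conditionally on $\mathcal X$, $T$ and the learner's randomness.

## B Cluster Geometry

Put $q(s)=\min(s^{-1/2},(\varepsilon s)^{-1})$. By (P1) and (P2),
$$\mathbb P(|\mathcal C|\ge s)\le s^{-1}\mathbb E[|\mathcal C|\wedge s]\lesssim q(s).\tag{3}$$
For a small constant $c_1$, we also have
$$\mathbb P(|\mathcal C|\ge s)\gtrsim s^{-1/2}\qquad(1\le s\le c_1\varepsilon^{-2}).\tag{4}$$
To see this, use monotonicity to increase $\varepsilon$ to $\sqrt{c_1/s}$. Then $\mathbb E[|\mathcal C|;|\mathcal C|<s]=O(\sqrt s)$ is at most $\chi/2$ if $c_1$ is small. Cauchy–Schwarz and (P2) give $\mathbb P(|\mathcal C|\ge s)\ge1/(4\chi)$.

**Lemma 2.** *Let $s\ge1$.*

*(a) For $1\le r\le\sqrt s$ and $v>0$, $\ \mathbb P(|B(o,r)|\le v,\ |\mathcal C|\ge s)\lesssim q(s)(v/r^2)^2$.*

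*(b) For $r\ge1$, $\ \mathbb E[|B(o,r)|;|\mathcal C|\ge s]\lesssim r^2s^{-1/2}$.*

*(c) Let $Z$ contain each site other than $o$ independently with probability $t\le1$. For $1\le r\le\sqrt s$ and $0<a\le2$,*
$$\mathbb P(\rho(o,Z)>r,\ |\mathcal C|\ge s)\lesssim\frac{q(s)}{(tr^2)^2},\qquad\mathbb E\big[(\rho(o,Z)\wedge\sqrt s)^a;|\mathcal C|\ge s\big]\lesssim\frac{q(s)}{t^{a/2}}.$$

*Proof.* (a) The event is empty if $v<1$, so by (3) we may assume $r\ge4$ and $v<r^2/2\le s/2$. Put $l=\lfloor r/4\rfloor$, and call the sites at distance $i$ from $o$ level $i$. On the event, all levels up to $r$ are nonempty. Each of $[l,2l)$ and $[3l,4l)$ contains a level with at most $v/l$ sites. Let $i_1$ and $i_2$ be the first such levels in these intervals.

Explore the cluster level by level. Revealing level $i$ examines only edges that touch earlier levels, and the other edges form an independent percolation on a subgraph. The event requires three successive steps.

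1. Level $l$ is nonempty. This has probability $O(1/l)$ by (P3).
2. Some site of level $i_1$ reaches distance $l$ through unexamined edges. This has conditional probability $O(v/l^2)$ by (P3).
3. The clusters of the sites of level $i_2$ in the unexamined edges have total size at least $s/2$. Truncating each size at $s$, Markov's inequality and (3) bound the conditional probability by $O(q(s)v/l)$.

The product is $O(q(s)v^2/l^4)$.

(b) Color each site green independently with probability $1/s$. A cluster of size at least $s$ contains a green site with probability at least $1-e^{-1}$. Suppose it does, and let $x\in B(o,r)$. Follow an open path from the green site until it first meets a geodesic from $o$ to $x$, at a site $y$. The events $\{\rho(o,y)\le r\}$, $\{\rho(y,x)\le r\}$ and $\{y\leftrightarrow\text{green}\}$ then occur disjointly. The last has probability $O(s^{-1/2})$ by (3). Apply the BK inequality and sum over $x$ and $y$ using (P3).

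(c) Given $\mathcal C$, the probability that $\rho(o,Z)>r$ is at most
$$e^{1-t|B(o,r)|}=e\int_0^\infty te^{-tv}\,\mathbf 1\{|B(o,r)|\le v\}\,dv.$$
So (a) gives the first bound. For the second, integrate the first over $r\ge t^{-1/2}$ and use (3) for smaller $r$. ∎

**Sums over clusters.** For $s$ a power of two, *class $s$* consists of the clusters with size in $[s,2s)$. By (P1), some cluster exceeds $\Lambda_0K^2$ with probability $O(\Lambda_0^{-1/2})$. For statements in probability we may therefore fix $\Lambda_0$, sum only over classes $s\le\Lambda_0K^2$, and let constants depend on $\Lambda_0$. With $\hat s=s/s_*$, these classes satisfy
$$Kq(s)\lesssim K_*\omega(\hat s),\qquad\omega(\hat s)=\min(\hat s^{-1/2},\hat s^{-1}).\tag{5}$$
For $\hat s>1$ this uses $q(s)\le1/(\varepsilon s)$ if $s_*=\varepsilon^{-2}$, and $\hat s\le\Lambda_0$ if $s_*=K^2$.

We also have
$$M\asymp_PM_*,\qquad V:=\sum_ks_k^{2/3}\asymp_PK_*s_*^{2/3}.\tag{6}$$
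The upper bounds follow from Markov's inequality, using (3) at $s=\Lambda_0K^2$ for $M$ and (5) for $V$. For the lower bounds, (4) shows that for small $\eta$, the number of clusters of size at least $\eta s_*$ is binomial with mean $\gtrsim K_*/\sqrt\eta$.

## C Joint Model and Data Scaling

We prove Theorem 1. The optimal loss is nonincreasing in $h$, so by (6) it suffices to treat deterministic $h\asymp\mathcal D/M_*$. Put $n=N/K_*$ and $n'=hs_*\asymp\mathcal D/K_*$.

### C.1 Upper Bound

The learner picks any $\tilde f\in\mathcal F_\gamma$ that agrees with the labels, and then compresses it.

**Fitting.** In class $s$ we have $|f-\tilde f|(x)\le2(1\wedge\rho(x,T)/\sqrt s)^\gamma$, whatever $f$ is. By rerooting, Lemma 2(c) and (5), the sum of the squares of these bounds has expectation
$$\lesssim M_*\sum_s\hat s\,\omega(\hat s)\min\big(1,(n'\hat s)^{-\gamma}\big)\lesssim M_*\Psi_\gamma(n').$$

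**Compression.** Choose a number $t>0$ for class $s$. Give the sites independent uniform variables $U_x\in[0,1]$, and for $i\ge0$ put
$$Z_i=\{x:U_x\le2^{-i}t\},\qquad\ell_i(x)=\rho(x,Z_i)\wedge\sqrt s.$$
Round $\tilde f$ on $Z_0$ to the nearest multiple of $(ts)^{-\gamma/2}$. At $x$, output the rounded value at a fixed nearest point of $Z_0$, or zero if the cluster has none.

The error at $x$ is at most $2(\ell_0(x)/\sqrt s)^\gamma+(ts)^{-\gamma/2}$. By Lemma 2(c), class $s$ contributes expected squared error $O(Kq(s)s(ts)^{-\gamma})$, uniformly in $\tilde f$. This includes $t\ge1$, where $\ell_0=0$.

The outputs lie in a space of dimension $|Z_0|$, so class $s$ uses $O(Kq(s)ts)$ DOF in expectation. The same bound holds for bits. Given the rounded values on $Z_{i+1}$, the value at $x\in Z_i\setminus Z_{i+1}$ has at most $3+4(\sqrt t\,\ell_{i+1}(x))^\gamma$ possibilities. The logarithm of this number is $O(1+\sqrt t\,\ell_{i+1}(x))$. Such sites exist only if $2^{-i-1}t<1$, so Lemma 2(c) with $a=1$ bounds the expected number of bits by a constant times
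$$Kq(s)s\sum_{i\ge0}2^{-i}t\,(1+2^{i/2})\lesssim Kq(s)ts.$$

**Allocation.** Take $ts=n_1\hat s^{1/(1+\gamma)}$ and let $J=\sum_s\omega(\hat s)\hat s^{1/(1+\gamma)}$. By (5), the expected model size is $O(K_*n_1J)$ and the expected compression error is $O(M_*n_1^{-\gamma}J)$.

If $\gamma<1$, then $J\lesssim1$. If $\gamma=1$, output zero on the classes with $\hat s<n^{-2}$. They contain $O(M_*/n)$ sites in expectation, and the remaining classes have $J\lesssim\log n$.

Set $n_1=\eta n/J$ for a small constant $\eta$. By Markov's inequality, the size is at most $N$ with probability $1-O(\eta)$, and the compression error is $O_P(M_*\Phi_\gamma(n))$. The triangle inequality and (6) finish the upper bound.

### C.2 Lower Bound

Let $1\le r\le\sqrt s$ and $s\le c_1s_*$. Call a site $x$ *regular* if $|B(x,r)|\ge r^2/\Lambda$ and $|B(x,4r)|\le\Lambda r^2$. Call a cluster *good* if its size is in $[s,\Lambda s)$ and at least half its sites are regular.

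By (3), Lemma 2(a,b) and rerooting, a cluster has size at least $s$ without being good with probability $O(\Lambda^{-1/2}s^{-1/2})$. By (4), we can fix $\Lambda$ so large that a cluster is good with probability $\gtrsim s^{-1/2}$.

In a good cluster, take a maximal set of regular sites at mutual distance greater than $4r$. It has at least $s/(2\Lambda r^2)$ members. To each member $x$ attach the bump
$$g_x(y)=\tfrac12\left(\frac{(2r-\rho(x,y))_+}{\sqrt{\Lambda s}}\right)^\gamma.$$
The supports are disjoint, so at most two bumps affect any pair of sites. Every combination of bumps with coefficients in $[-1,1]$ therefore lies in $\mathcal F_\gamma$.

Fix a small $\eta$ and use any of the sizes $s=\eta s_*\Lambda^{-i}$, $i\ge0$, each with its own $r$. By Chebyshev's inequality, the number of good clusters is at least half its mean at all these sizes, except with probability $O(\sum_s\sqrt s/K)=O(\sqrt\eta)$. Each size then supplies $\gtrsim K\sqrt s/r^2$ bumps, each satisfying
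$$\|g_x\|^2\gtrsim r^2(r^2/s)^\gamma,\qquad|\operatorname{supp}g_x|\le\Lambda r^2.$$
Give the bumps independent coefficients uniform on $[-1,1]$. The worst-case loss is at least the average loss under this prior. The constants in the following loss bounds may depend on $\eta$.

**Data.** Take $r=h^{-1/2}$ and all the sizes $s\ge1/h$. Each support misses $T$ with probability at least $(1-h)^{\Lambda/h}\gtrsim1$, and then its coefficient is independent of the labels. Hence
$$M\mathcal L\gtrsim\sum_sK\sqrt s\,(hs)^{-\gamma}\gtrsim M_*\Psi_\gamma(n').$$

**Model.** By Lemma 1, $4N$ bumps of squared norm at least $\theta$ force $M\mathcal L\gtrsim N\theta$, for DOF and for bits. Let $c_2$ be a sufficiently small constant.

If $\gamma<1$, take $s=\eta s_*$ and $r^2=c_2K\sqrt s/N$. Condition (1) gives $1\le r^2\le s$. There are at least $4N$ bumps, so $M\mathcal L\gtrsim M_*n^{-\gamma}$.

If $\gamma=1$, use the $J\asymp\log n$ sizes with $s\ge s_*/n$, and take $r^2=c_2JK\sqrt s/N$. Then $r\ge1$ because $N\le K$, and $r^2/s\le c_2J/\sqrt n\le1$. There are at least $4N$ bumps in total, each of squared norm $\gtrsim(JK/N)^2$. Thus $M\mathcal L\gtrsim M_*n^{-1}\log^2n$.

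The larger of the data and model bounds is at least half their sum, so (6) proves Theorem 1. ∎

The remark after Theorem 1 follows by using cluster indicators as bumps, with $s=1/h$ for data and $s=(c_2K/N)^2$ for the model.

## D Resistance on the Bethe Lattice

Regard a tree as an electrical network with unit edge conductances. Connect its sites to ground through independent conductances $\zeta$. For $\delta>0$ we need two cases:

- $j=0$: $\zeta=\infty$ with probability $\delta^2/(2\sigma^2)$, and $\zeta=0$ otherwise.
- $j=1$: $\zeta=\delta^3/(2\sigma^2)$.

A subtree with conductance $g$ to ground, attached through one edge, contributes $\phi(g)=g/(1+g)$. The function $\phi$ is increasing and subadditive, and $1/\phi(g)=1+1/g$. Induction along a path gives the following fact.

**Locality.** Attaching any network through a single edge, at a site at distance $r$ from $x$, raises the conductance from $x$ to ground by at most $1/(r+1)$.

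### D.1 The Infinite Spine

A *branch* is a Galton–Watson tree with $\mathrm{Bin}(z-1,p_c)$ offspring, where $p_c=1/(z-1)$. An *interior bush* is a site with $\mathrm{Bin}(z-2,p_c)$ independent branches attached. An *end bush* has $\mathrm{Bin}(z-1,p_c)$ of them. The *spine tree* is a path $x_0,x_1,\dots$ with an end bush at $x_0$ and independent interior bushes at the other sites. By locality, its conductances are well-defined limits.

**Lemma 3.** *Problem (2) has a unique solution. As $\delta\to0$, the conductance from $x_0$ to ground, divided by $\delta$, converges in law to a variable $y_\infty\in(0,\infty)$ with Laplace transform $\psi$. Moreover, $\mathbb E[1/y_\infty]=\kappa_j<\infty$.*

*Proof.* **Uniqueness.** The difference $w$ of two solutions $u$ satisfies $\lambda w''=kw$ for some function $k\ge0$, with $w(0+)=0$ and $w=o(\lambda)$ at infinity. On a maximal interval where $w>0$, it is convex and starts from zero. That interval would be unbounded and $w$ would grow at least linearly, which is impossible. The same applies to $-w$, so $u$ is unique. The same argument then applies to $\psi$.

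**Recursions.** Let $Y$ be the contribution of a branch to its parent. Let $Y^*$ be the contribution to $x_0$ through the edge $x_0x_1$. Then $Y=\phi(\Gamma)$ and $Y^*=\phi(\Gamma^*)$, where
$$\Gamma\overset d=\zeta+\sum_{i=1}^{\mathrm{Bin}(z-1,p_c)}Y_i,\qquad\Gamma^*\overset d=\zeta+\sum_{i=1}^{\mathrm{Bin}(z-2,p_c)}Y_i+Y^*,$$
with independent terms on the right. With $y=Y/\delta$, define
$$I(\lambda)=\mathbb E\big[e^{-\lambda Y/\delta}-e^{-\lambda\Gamma/\delta}\big]=\mathbb E\Big[e^{-\lambda y}\big(1-e^{-\lambda\delta y^2/(1-\delta y)}\big)\Big]\ge0.$$
For fixed $\lambda$, splitting at $y=\delta^{-1/4}$ gives
$$I(\lambda)=(1+o(1))\lambda\delta\,\mathbb E[y^2e^{-\lambda y}]+o(\delta^2).\tag{7}$$
For every $\lambda$, restricting to $y\le1/\lambda$, where $\lambda\delta y^2\le1$, gives
$$\mathbb P\big(1/(2\lambda)<y\le1/\lambda\big)\lesssim\lambda I(\lambda)/\delta.\tag{8}$$
Both statements also hold for the starred quantities.

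**Branches.** Put $a(\lambda)=1-\mathbb Ee^{-\lambda y}$ and $b(\lambda)=1-\mathbb Ee^{-\lambda\zeta/\delta}$. The function $b$ is at most $\delta^2\lambda^j/(2\sigma^2)$ and is asymptotic to it. The recursion gives
$$I=b(1-p_ca)^{z-1}-\big[(1-p_ca)^{z-1}-1+a\big].$$
The bracket is $\gtrsim a^2$ on $[0,1]$ and equals $\sigma^2a^2/2+O(a^3)$. Since $I\ge0$, we get $a\lesssim\delta\lambda^{j/2}$.

The functions $u_\delta=\sigma^2a/\delta$ are therefore holomorphic and locally uniformly bounded on $\operatorname{Re}\lambda>0$. By Montel's theorem they converge along subsequences, together with their derivatives. For any limit $u$, the last display gives $I/\delta^2\to(\lambda^j-u^2)/(2\sigma^2)$, while (7) gives $I/\delta^2\to-\lambda u''/\sigma^2$. Thus $2\lambda u''=u^2-\lambda^j$ and $0\le u\le\lambda^{j/2}$.

Since $I\le b$, summing (8) dyadically gives $\mathbb P(y>t)\lesssim\delta/t$ for $t\ge1$. Also $\mathbb E[y\wedge1]\lesssim a(1)\lesssim\delta$. For $\lambda\le1$, it follows that
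$$a(\lambda)\le\lambda\,\mathbb E[y\wedge\lambda^{-1}]\lesssim\delta\lambda\big(1+\log(1/\lambda)\big).$$
Hence $u(0+)=0$, and uniqueness shows that $u_\delta\to u$.

**Spine.** Put $\psi_\delta(\lambda)=\mathbb Ee^{-\lambda y^*}$. The recursion gives
$$I^*=\psi_\delta\big[1-(1-b)(1-p_ca)^{z-2}\big]=\delta u_\delta\psi_\delta+O(\delta^2).$$
For $\lambda\le1$ we have $I^*\lesssim\delta$, so (8) gives $\mathbb P(y^*>t)\lesssim1/t$ for $t\geq1$. Thus $y^*$ is tight. By (7), the Laplace transform of any limit $y_\infty$ solves $\lambda\psi''=u\psi$, so the limit is unique. The bush at $x_0$ contributes only $o_P(\delta)$, because $a,b\to0$.

Finally,
$$\int_0^\infty u\psi\,d\lambda=\int_0^\infty\lambda\psi''\,d\lambda=\mathbb P(y_\infty>0)\le1.$$
The function $u$ is nondecreasing and not identically zero. Hence $\mathbb E[1/y_\infty]=\int_0^\infty\psi\,d\lambda$ is finite. ∎

### D.2 Finite Clusters

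The cluster size distribution is (Fisher & Essam, 1961)
$$\mathbb P(|\mathcal C|=S)=\frac{z(1-p)}{(z-2)S+2}\,\mathbb P\big(\mathrm{Bin}((z-1)S,p)=S-1\big).$$
When $S\to\infty$ and $\varepsilon^2S\to0$, the local central limit theorem gives
$$\mathbb P(|\mathcal C|=S)\sim c_0S^{-3/2},\qquad c_0=\frac z{(z-1)\sqrt{2\pi\sigma^2}}.\tag{9}$$
Given $|\mathcal C|=S$, the cluster is uniform among the subtrees of that size containing $o$, whatever $p$ is.

Add a further conductance $S^{-1/2}$ from $o$ to ground. Let $R_x$ be the resulting resistance from $x$ to ground, and set
$$X=\frac\delta S\sum_{x\in\mathcal C}R_x.$$
We allow $\delta$ to depend on $S$, provided it varies by at most a factor of two within a class.

**Lemma 4.** *In both cases $j=0,1$, uniformly in $\varepsilon$:*

*(a) $\mathbb E[X;\text{class }s]\lesssim q(s)\min(1,\delta\sqrt s)$.*

*(b) $\mathbb E[|X-\kappa_j|;\text{class }s]=o(q(s))$ as $\delta\to0$ and $\delta^2s\to\infty$.*

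*Proof.* **A moment bound.** Let $x$ be a uniform site of $\mathcal C$. We show that
$$\mathbb E[(\delta R_x)^2;\text{class }s]\lesssim q(s)\min(1,\delta^2s),\tag{10}$$
which implies (a) by Cauchy–Schwarz and (3).

We have $R_x\le\sqrt S+H$, where $H$ is the height of the cluster. A branch conditioned to have $k$ sites has height above $t$ with probability at most $Ce^{-t^2/(Ck)}$ (Addario-Berry et al., 2013). Applying this to the branches at $o$ gives $\mathbb E[H^4\mid S]\lesssim S^2$. This proves (10) when $\delta^2s\le1$. If $j=1$ and $\delta>1$, the bound $R_x\le1/\zeta$ suffices.

In the remaining cases $\delta\lesssim1$, and we claim that
$$\mathbb P(R_x>2r,\ \text{class }s)\lesssim q(s)(\delta r)^{-4}\qquad\big(\max(1,1/\delta)\le r\le\sqrt s\big).$$
For $j=0$, $R_x$ is at most the distance to a grounded site, so rerooting and Lemma 2(c) apply. For $j=1$, send a unit flow from $x$ that leaves to ground in equal parts at the sites of $B(x,r)$. Thomson's principle gives $R_x\le r+1/(\zeta|B(x,r)|)$, so Lemma 2(a) applies with $v=1/(\zeta r)$.

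Integrating this tail bounds the part of (10) with $R_x\le2\sqrt s$ by $O(q(s))$. By Cauchy–Schwarz, the rest is at most a constant times $\delta^2(s^2q(s))^{1/2}(q(s)\delta^{-4}s^{-2})^{1/2}=q(s)$.

**Two uniform sites.** Condition on $|\mathcal C|=S$, so that we may take $p=p_c$. Let $x,x'$ be independent uniform sites, and choose an integer $r$ with $1/\delta\ll r\ll\sqrt S$. By the Dirichlet principle, the extra conductance at $o$ changes any conductance to ground by at most $S^{-1/2}=o(\delta)$. We may therefore omit it and, by rerooting, take $x=o$.

The expected number of open paths of length $l\ge1$ from $o$ is $z(z-1)^{l-1}p_c^l=z/(z-1)$. Given that such a path is open, the cluster consists of independent bushes along it, with end bushes at both ends.

On the event $\rho(x,x')>2r$, consider the first $r+1$ and the last $r+1$ bushes, and let $W$ be their total size. Relative to independent bushes, their conditional law has density
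$$\frac z{z-1}\cdot\frac{U(S-W)}{S\,\mathbb P(|\mathcal C|=S)},\qquad U(i)=\sum_{k\ge0}\mathbb P(k\text{ interior bushes have total size }i).\tag{11}$$

Put $F(t)=(1-p_c+p_ct)^{z-1}$. The size of a branch has generating function $g(w)=wF(g(w))$, and the size of an interior bush has generating function $wF'(g(w))$. Lagrange inversion gives
$$U(i)=[w^i]\frac1{1-wF'(g(w))}=[t^i]F(t)^i\sim(2\pi\sigma^2i)^{-1/2}.$$
By (P1), independent bushes satisfy $\mathbb E[W\wedge S]\lesssim r\sqrt S=o(S)$. Together with (9), this shows that the density (11) tends to one in probability. Its integral is at most one, so it also tends to one in $L^1$.

The two groups of bushes are thus close in total variation to the initial parts of two independent spine trees. Locality and Lemma 3 show that $(\delta R_x,\delta R_{x'})$ converges in law to two independent copies of $1/y_\infty$.

For fixed $Q$, the first two moments of $S^{-1}\sum_x(\delta R_x\wedge Q)$ now show that it converges in $L^2$ to $\mathbb E[y_\infty^{-1}\wedge Q]$. This holds along every admissible sequence $(S,\delta)$, hence uniformly over a class. By (10), removing the truncation costs $O(q(s)/Q)$. Letting $Q\to\infty$ proves (b). ∎

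## E Exact Constants

We prove Theorem 2. On a cluster of size $S$ with Laplacian $\Delta$, the target has precision matrix $\sqrt S\,(\Delta+S^{-1/2}e_oe_o^\top)$. Put $\beta=\log(\mathcal D/K_*)$, and call a cluster *large* if its size exceeds $s_*/\beta$.

### E.1 Data Scaling

First take deterministic $h\asymp\mathcal D/M_*$. The posterior variance at $x$ is $R_x/\sqrt S$, in case $j=0$ with $\delta^2=2\sigma^2h$. The total Bayes error is therefore
$$\mathcal E_{\rm d}=\delta^{-1}\sum_k\sqrt{s_k}\;\mathbb E_TX_k.$$
By Lemma 4(a) and (5), the large clusters and those smaller than $\beta/h$ contribute $O(\delta^{-1}K\log\beta)$ in expectation.

The remaining sizes meet $O(\beta)$ classes. By Lemma 4(b), replacing $X_k$ by $\kappa_0$ there costs $o_P(\delta^{-1}K\beta)$. By (9), the sum of $\sqrt{s_k}$ over these clusters has mean $(1+o(1))c_0K\beta$. Its variance is $O(K\sqrt{s_*})=O(K^2)$. Hence
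$$\mathcal E_{\rm d}=(1+o_P(1))\frac{\kappa_0c_0K\beta}{\sqrt{2\sigma^2h}}=(1+o_P(1))\frac{B_zK\beta}{\sqrt h}.\tag{12}$$
The same formula holds with the large clusters removed.

Both Bayes errors are monotone in $h$. By (6) and comparison with a finite grid of deterministic values, (12) also holds for both at $h=\mathcal D/M$.

### E.2 Model Scaling

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the covariance of $f$, and put
$$\mathcal E_{\rm m}=\sum_{i>N}\nu_i=\max_{\theta\ge0}\Big[\sum_i\min(\nu_i,\theta)-N\theta\Big].\tag{13}$$
Adding $\theta^{-1}$ times the identity to the precision matrix gives case $j=1$ with $\zeta=1/(\theta\sqrt S)$. Taking the trace of the inverse,
$$\sum_i\frac{\nu_i\theta}{\nu_i+\theta}=\Big(\frac\theta{2\sigma^2}\Big)^{1/3}\sum_ks_k^{2/3}X_k.$$

Let $\theta=\tau\theta_0$, where $\tau>0$ is fixed and $\theta_0=s_*(K_*/N)^{3/2}$. For $\eta\le\hat s\le1/\eta$, we have $\delta^2\asymp N/M_*\to0$ and $\delta^2s\asymp N/K_*\to\infty$, so Lemma 4(b) applies. By Lemma 4(a) and (5), the other classes contribute $O(\eta^{1/6}K_*s_*^{2/3})$ in expectation to $\sum_ks_k^{2/3}(1+X_k)$. Letting $\eta\to0$ and using (6) gives
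$$\sum_ks_k^{2/3}X_k=(\kappa_1+o_P(1))V.$$

Let $\mu$ place mass $\theta_0^{2/3}/V$ at each point $\nu_i/\theta_0$. We have shown that, in probability,
$$\int\frac{t\tau}{t+\tau}\,\mu(dt)\to\kappa_1(2\sigma^2)^{-1/3}\tau^{1/3}.$$
Since $\int_0^\infty t^{-2/3}(1+t)^{-2}dt=4\pi/(3\sqrt3)$, the limit is the same integral against the measure $\mu_\infty$ given by
$$\mu_\infty(t,\infty)=a_*t^{-2/3},\qquad a_*=\frac{3\sqrt3\,\kappa_1}{4\pi(2\sigma^2)^{1/3}}.$$

By uniqueness of Stieltjes transforms, the functions $(1+t)/(t+\tau)$, $\tau>0$, span a dense subspace of $C[0,\infty]$. The finite measures $\frac t{1+t}\mu(dt)$ therefore converge weakly on $[0,\infty]$, in probability, to $\frac t{1+t}\mu_\infty(dt)$. Testing against $(1+t)\min(t,\tau)/t$ yields
$$\sum_i\min(\nu_i,\theta)=(1+o_P(1))\,3a_*V\theta^{1/3}.$$

Both sides are concave in $\theta$, so the convergence is locally uniform in $\tau$. The function $3a_*V\theta^{1/3}-N\theta$ has its unique maximum at $(a_*V/N)^{3/2}\asymp_P\theta_0$. Concavity and (13) now give
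$$\mathcal E_{\rm m}=(1+o_P(1))\frac{2(a_*V)^{3/2}}{\sqrt N}=(1+o_P(1))\frac{A_zV^{3/2}}{\sqrt N}.\tag{14}$$
Since $\beta\to\infty$, the argument and formula (14) also hold for the covariance restricted to the large clusters.

### E.3 Additivity

Let $\Pi$ project onto the top $N$ covariance eigenvectors, and let $\bar f$ be the posterior mean. The predictor $\Pi\bar f$ has $N$ DOF, and
$$\mathbb E\|f-\Pi\bar f\|^2=\mathbb E\|f-\Pi f\|^2+\mathbb E\|\Pi(f-\bar f)\|^2\le\mathcal E_{\rm m}+\mathcal E_{\rm d}.$$

Conversely, consider any learner with $N$ DOF. By Lemma 1, its error on the large clusters is at least $(1-o_P(1))\mathcal E_{\rm m}$. Its error on the other clusters is at least their Bayes error, which is $(1-o_P(1))\mathcal E_{\rm d}$. These sets of sites are disjoint, so the bounds add.

Dividing (12) and (14) by $M$ proves Theorem 2 for DOF. The second part of Lemma 1 gives the bound for bits. ∎

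## F Supercritical Scaling

We prove Theorem 3 using two facts that hold for fixed $p>p_c$, with a constant $C$ depending on $p$ and $d$.

- $\mathbb P\big(x\leftrightarrow y,\ \rho(x,y)>C\|x-y\|_1\big)\le Ce^{-\|x-y\|_1/C}$ (Antal & Pisztora, 1996).
- The infinite cluster has less than half its expected number of sites in a cube of side $r$ with probability at most $Ce^{-r/C}$ (Durrett & Schonmann, 1988; Pisztora, 1996).

In particular, $M\asymp_PL^d$. For $x$ in the box and large $r\le L$, choose a cube of side $\asymp r$ inside the box whose sites $y$ satisfy $r\lesssim\|x-y\|_1\le r/C$. The two facts and a union bound give, for a larger $C$ and all $1\le r\le L$,
$$\mathbb P\big(x\in\mathcal X,\ |B(x,r)\cap\mathcal X|<r^d/C\big)\le Ce^{-r/C}.\tag{15}$$

If $Z$ contains each site of $\mathcal X$ independently with probability $t$, then (15) gives
$$\mathbb E\big[(\rho(x,Z)\wedge L)^{2\gamma};x\in\mathcal X\big]\lesssim\int_0^\infty r^{2\gamma-1}\big(e^{-r/C}+e^{-tr^d/C}\big)\,dr\lesssim t^{-2\gamma/d}.$$
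Use the learner of Appendix C.1 without rounding, with $L$ in place of $\sqrt s$. Applying this estimate to the training set, and to $Z_0$ with $t=\eta N/L^d$, proves the upper bound.

For the lower bound, let $1\ll r\ll L$. By (15), with probability tending to one, at least half the sites of $\mathcal X$ satisfy $|B(x,r)\cap\mathcal X|\ge r^d/C$. Every site satisfies $|B(x,4r)|\lesssim r^d$. The construction of Appendix C.2, with $L$ in place of $\sqrt{\Lambda s}$, gives $\gtrsim(L/r)^d$ disjoint bumps. Each has squared norm $\gtrsim r^d(r/L)^{2\gamma}$ and support of size $O(r^d)$.

With $r=c_2LN^{-1/d}$ there are at least $4N$ bumps, so Lemma 1 gives $\mathcal L\gtrsim N^{-2\gamma/d}$. With $r=L\mathcal D^{-1/d}$, each bump is unobserved with probability bounded below, which gives $\mathcal L\gtrsim\mathcal D^{-2\gamma/d}$. ∎
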